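# Regression with Multi-Expert Deferral: Best-in-Class Learning in Time $\exp(d^{1/2+o(1)})$

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with deferral, a learner either predicts or passes the input to one of several experts. Existing surrogate guarantees contain a minimizability gap, so they do not ensure that the learner competes with the best predictor and deferral function in its class. We give an algorithm that does, for linear classes and every distribution. For any fixed accuracy $\epsilon$ and number of experts, on inputs with $d$ coordinates of $B$ bits, it comes within $\epsilon$ of the best linear pair in time $\exp(\sqrt{dB}\,d^{o(1)})$. It needs no margin, noise or realizability assumption, and it covers both the single-stage and two-stage scenarios. As a special case, halfspaces over $\{0,1\}^d$, and arbitrary functions of a constant number of them, are agnostically learnable under every distribution in time $\exp(d^{1/2+o(1)})$. The exponent $1/2$ matches that of the fastest algorithm we know for intersections of two halfspaces without noise. The proof constructs, from unlabeled data, a feature space of this dimension in which every halfspace can be approximated.

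## 1 Introduction

A regression system with access to experts must learn what to predict and when to defer. The two choices are coupled, since the predictor needs to be accurate only on the inputs it keeps. Mao, Mohri and Zhong (2024) formulated this problem, proposed surrogate losses, proved $\mathcal H$-consistency bounds for them, and tested them with linear predictors and linear deferral functions.

The purpose of a hypothesis-specific bound is to compare the learned pair with the best pair in the class. These bounds yield that comparison when the minimizability gap of the surrogate is small, which need not hold for linear classes. At what computational cost can the comparison be made for every distribution? Exhaustive search is exponential in the dimension $d$.

We show that the square root of the input length suffices in the exponent. We replace the linear class with a larger feature space computed from unlabeled data, and minimize a linear surrogate over it (Section 3). The same method applies when the predictor is fixed (Section 4). With one expert, it gives a new bound for agnostic learning of halfspaces (Section 5).

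**Previous related work.** The predictor-rejector formulation is due to Cortes, DeSalvo and Mohri (2016). Consistent surrogates were given by Mozannar and Sontag (2020) for deferral in classification and by Cheng et al. (2023) for regression with rejection. Awasthi et al. (2022) introduced $\mathcal H$-consistency bounds. Mozannar et al. (2023) showed that finding a good linear classifier-rejector pair is NP-hard.

Best-in-class deferral contains distribution-free agnostic learning of halfspaces. That problem has no polynomial-time algorithm under average-case or lattice assumptions (Daniely, 2016; Tiegel, 2023). Polynomial regression (Kalai et al., 2008) gives no subexponential bound for it, because majority has linear approximate degree, and the obstruction extends to correlational statistical queries (Gollakota et al., 2020). For disjunctions, Diakonikolas, Kane and Ren (2025) beat the polynomial method by adapting to the marginal distribution.

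Two recent results are closest to ours. Alman, Patel and Servedio (2026) learn functions of $k$ halfspaces over $\mathbb R^d$ in time $2^{\sqrt d(\log d)^{O(k)}}$, in the realizable case. The preprint *Subexponential-Time Agnostic Learning of Halfspace Compositions* (2027) obtains distribution-free agnostic learners on the cube through expansions into phases. Subexponential time is therefore already known on the cube. Our contribution is the exponent $1/2$, which to our knowledge is new for agnostic learning even of one halfspace.

Several ingredients come from earlier work.

- Paying for a Gaussian vector that is slightly correlated with the target is the idea of Alman, Patel and Servedio. Barak, Kothari and Steurer (2017) use a related reweighting.
- Gaussian observations with repeated whitening, and the role of third moments, come from stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).
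- Determinant potentials for integer data appear in Dunagan and Vempala (2004).
- Splitting along a polynomial of large variance follows Diakonikolas, Kane and Stewart (2018).
- Random contraction is a standard tool in tensor decomposition (Ma, Shi and Steurer, 2016).

## 2 Preliminaries

**Regression with deferral.** The input space is $\mathcal X=\{x\in\mathbb Z^d:\|x\|_\infty<2^B\}$, where $1\le B\le d$. After rescaling, this covers all fixed-point inputs of that precision. Labels lie in $[0,1]$. The regression loss $\mathsf L$ and the expert costs $c_1,\dots,c_{n_e}$ take values in $[0,1]$, and the costs are observed on training examples.

A predictor $h$ and a deferral rule $r:\mathcal X\to\{0,\dots,n_e\}$ have risk
$$
\mathcal E(h,r)=\mathbb E\Big[\mathsf L(h(x),y)1_{r(x)=0}+\sum_{j=1}^{n_e}c_j(x,y)1_{r(x)=j}\Big].
$$

**Hypothesis sets.** Let $\mathcal H$ consist of the affine functions clipped to $[0,1]$. Let $\mathcal R$ consist of the rules that select the largest of $n_e+1$ affine scores, with ties broken by index. All weights are arbitrary real numbers. We write $\mathcal E^*(\mathcal H,\mathcal R)$ for the infimum of the risk over these sets.

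**Learning model.** The learner receives independent examples from an arbitrary distribution. It is improper: its output need not lie in $\mathcal H\times\mathcal R$. We count exact real operations, including exponentials, Gaussian sampling and symmetric eigendecompositions. Throughout,
$$
\lambda=\log d,\qquad \Gamma=\sqrt{dB}\,e^{3\lambda^{2/3}}=\sqrt{dB}\,d^{o(1)}.
$$

## 3 Single-stage scenario

We begin with the structural result. Its dimension bound does not depend on the number of points.

**Theorem 1.** *Fix $\epsilon>0$. A randomized algorithm, given any $x_1,\dots,x_n\in\mathcal X$, computes in time $\mathrm{poly}(n)e^{O(\Gamma)}$ a subspace $\mathcal F\subseteq\mathbb R^n$ of dimension $e^{O(\Gamma)}$ such that, for the indicator $f$ of any halfspace,*
$$
\mathbb E\ \min_{g\in\mathcal F\cap[0,1]^n}\ \frac1n\sum_{i=1}^n|f(x_i)-g_i|\le\epsilon .
$$

The proof is in Appendix B. It proceeds as follows.

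Let the halfspace be $\{z\ge0\}$. On whitened data, a polynomial of degree $d^{1/2+o(1)}$ approximates it unless a constant fraction of the points have $z$ very close to zero. In that case we must find a direction correlated with $z$, split the data along it, and whiten again.

To find this direction, we run a random process that reweights the data. A guide who knows $z$ can steer the process to a distribution under which $z$ is almost constant. The steering costs about $\sqrt{dB}$ in relative entropy, so the unguided process does the same with probability about $e^{-\sqrt{dB}}$. The direction of $z$ then lies near the subspace in which the variance has collapsed.

If that subspace is much smaller than the current one, we recurse inside it. Otherwise we obtain a split that lowers a determinant potential quickly, and such splits have small total entropy. Finally, a round that settles only a fraction $q$ of the points costs only about $q\sqrt{dB}$. The costs of successive rounds therefore add up to about $\sqrt{dB}$.

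We next define the surrogate. Let $\mathcal A$ be a finite set of actions, and suppose each example carries a cost vector $c\in[0,1]^{\mathcal A}$. Let $\mathcal F_k$ be the span of the coordinatewise products of at most $k$ elements of $\mathcal F$, including the constant vector. We minimize the linear loss
$$
\sum_{a\in\mathcal A}c_a\,\pi_a(i)\quad\text{over}\quad
\Pi=\Big\{\pi\in\mathcal F_k^{\mathcal A}:\ \pi_a(i)\ge0,\ \sum_a\pi_a(i)=1\ \text{ for all }i\Big\}.\tag{1}
$$
The set $\Pi$ is built from labeled and unlabeled inputs together, and the loss is averaged over the labeled ones.

**Theorem 2.** *Fix $\epsilon$, $k$ and $\mathcal A$. Let $\mathcal C_k$ be the class of maps $\mathcal X\to\mathcal A$ that are functions of $k$ halfspace indicators. There is an algorithm that, for every distribution of $(x,c)$, returns with probability at least $1-\delta$ a map $\hat a$ satisfying*
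$$
\mathbb E[c_{\hat a(x)}]\le\min_{a\in\mathcal C_k}\mathbb E[c_{a(x)}]+\epsilon .
$$
*Its sample size, its running time and the time to evaluate $\hat a$ are at most $e^{O(\Gamma)}\mathrm{polylog}(2/\delta)$.*

The proof is in Appendix C. The guarantee for deferral follows.

**Corollary 3.** *Fix $\epsilon$, $n_e$ and a loss $\mathsf L$ that is Lipschitz in its first argument. For every distribution, one can learn in time $\exp(\sqrt{dB}\,d^{o(1)})\,\mathrm{polylog}(2/\delta)$ a pair $(\hat h,\hat r)$ such that, with probability at least $1-\delta$,*
$$
\mathcal E(\hat h,\hat r)\le\mathcal E^*(\mathcal H,\mathcal R)+\epsilon .
$$

*Proof.* Choose a constant $k_0$ such that rounding predictions down to multiples of $1/k_0$ changes the loss by at most $\epsilon/2$. Take as actions these $k_0+1$ predictions and the $n_e$ experts. The action of a rounded pair from $\mathcal H\times\mathcal R$ is determined by $k_0+\binom{n_e+1}2$ halfspaces. Apply Theorem 2 with accuracy $\epsilon/2$. ∎

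Corollary 3 has no minimizability gap or approximation term. It includes the losses $|y'-y|^p$ for all fixed $p\ge1$, and it allows costs that depend on both the input and the label.

## 4 Two-stage scenario

When $h$ has already been trained, keeping its prediction is one more action, with cost $\mathsf L(h(x),y)$. Theorem 2 with $k=\binom{n_e+1}2$ then applies without any regularity of $h$ or $\mathsf L$.

**Corollary 4.** *Fix $\epsilon$ and $n_e$. For every given predictor $h$, every loss with values in $[0,1]$ and every distribution, one can learn, within the time and confidence of Corollary 3, a rule $\hat r$ with*
$$
\mathcal E(h,\hat r)\le\inf_{r\in\mathcal R}\mathcal E(h,r)+\epsilon .
$$

## 5 Special case of a single expert

With one expert of constant cost, Corollary 3 gives best-in-class linear regression with rejection. If instead labels are binary, the predictor always outputs $0$ and the expert always outputs $1$, the deferral risk is the classification error of $r$. The corresponding case of Theorem 2 reads as follows.

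**Corollary 5.** *For fixed $k$ and $\epsilon$, Boolean functions of $k$ halfspaces over $\{0,1\}^d$ are agnostically learnable to error $\mathrm{OPT}+\epsilon$, under every distribution, in time $\exp(d^{1/2+o(1)})$.*

Under every distribution, an intersection of two halfspaces agrees with one of them, or with a constant, with probability at least $0.6$. By boosting, a smaller exponent in Corollary 5, even for $k=1$, would improve the noiseless bound of Alman, Patel and Servedio on the cube.

We do not prove a matching lower bound. Our results also treat $\epsilon$, $k$ and $n_e$ as constants, and the dependence on $\epsilon$ passes through a compactness argument. Removing the dependence on $B$ remains open.

## References

- J. Alman, S. Patel, R. Servedio. Learning functions of halfspaces. arXiv:2603.08700, 2026.
- P. Awasthi, A. Mao, M. Mohri, Y. Zhong. $H$-consistency bounds for surrogate loss minimizers. ICML, 2022.
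- B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.
- X. Cheng, Y. Cao, H. Wang, H. Wei, B. An, L. Feng. Regression with cost-based rejection. NeurIPS, 2023.
- C. Cortes, G. DeSalvo, M. Mohri. Learning with rejection. ALT, 2016.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016.
- I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
- I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC, 2018.
- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. GAFA, 2013.
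- A. Gollakota, S. Karmalkar, A. Klivans. The polynomial method is universal for distribution-free correlational SQ learning. Preprint, 2020.
- A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
- T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS, 2016.
- A. Mao, M. Mohri, Y. Zhong. Regression with multi-expert deferral. ICML, 2024.
- H. Mozannar, H. Lang, D. Wei, P. Sattigeri, S. Das, D. Sontag. Who should predict? Exact algorithms for learning to defer to humans. AISTATS, 2023.
- H. Mozannar, D. Sontag. Consistent estimators for learning to defer to an expert. ICML, 2020.
- *Subexponential-Time Agnostic Learning of Halfspace Compositions.* arXiv:2612.42369, 2027.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

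## Appendix A. Useful lemmas

Fix $\epsilon\in(0,1/2)$. We assume that $d$ is large in terms of $\epsilon$. Otherwise $\mathcal X$ has bounded size and Theorem 1 is trivial.

Constants $c,C$ and those in $O(\cdot)$ may depend on $\epsilon$ unless they are called absolute. The notation $\tilde O$ hides powers of $\lambda$, and *negligible* means $d^{-\omega(1)}$. Set
$$
\Lambda=\lambda^{10},\qquad\kappa=\sqrt{dB},\qquad K=\kappa e^{2\sqrt\lambda}.
$$
Note that $\tilde O(K)=o(\Gamma)$.

### A.1 Change of measure

**Lemma 6.** *Let $P,Q$ be laws of a finite sequence. Let $k_t$ be the relative entropy of $P$ with respect to $Q$ at step $t$, conditionally on the past. For every event $\mathcal G$ and every $k\ge0$,*
$$
P\Big(\mathcal G,\ \sum_tk_t\le k\Big)\,\log\frac1{Q(\mathcal G)}\le k+1 .
$$

*Proof.* Let $P'$ follow $P$ until the next step would take the sum above $k$, and follow $Q$ afterwards. Then $\mathrm{KL}(P'\|Q)\le k$ and $P'(\mathcal G)\ge P(\mathcal G,\sum_tk_t\le k)$. Data processing gives $P'(\mathcal G)\log(1/Q(\mathcal G))\le k+\log2$. ∎

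### A.2 A determinant potential

A *cell* is a nonempty set $S\subseteq[n]$ with its uniform distribution. Put $X=(1,x)$. Let $W_S$ be the span of $X$ over $S$, let $r_S=\dim W_S$, and let $M_S=\mathbb E_SXX^\top$. For nonempty $E\subseteq S$, define on $W_S$
$$
M_{E|S}=M_S^{-1/2}M_EM_S^{-1/2},\qquad\Delta(E|S)=\|M_{E|S}^{1/2}-I\|_F^2 .
$$
Call $E$ *separating* if $\Delta(E|S)\ge\kappa\log(e/p)$, where $p=|E|/|S|$.

Choose affine coordinates $\xi\in\mathbb R^{r_S-1}$ on $S$ with mean zero and identity covariance. Then $M_{E|S}$ is orthogonally similar to $\mathbb E_E(1,\xi)(1,\xi)^\top$. For every subspace $V$ with orthogonal projection $P_V$, the triangle inequality gives
$$
\Big|\big(\mathbb E_E\|P_V\xi\|^2\big)^{1/2}-\sqrt{\dim V}\Big|\le\sqrt{\Delta(E|S)}.\tag{2}
$$

To *trim* $S$, greedily extract disjoint bases of $W_S$ until the remaining points no longer span it. If at least $d^{-3}|S|$ bases are found, keep $S$ unchanged. Otherwise discard the extracted points and repeat on the remainder, whose rank is smaller.

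In a trimmed cell, every proper subspace of $W_S$ misses at least a $d^{-3}$ fraction of the points. Each round of discarding removes at most a $(d+1)d^{-3}$ fraction and lowers the rank. Hence any sequence of refinements and trimmings discards an $O(1/d)$ fraction of $[n]$ in total.

**Lemma 7.** *There is a function $\Phi$ on trimmed cells, with $0\le\Phi\le O(dB\lambda)$, that has the following property. If a trimmed cell $S$ is partitioned into cells $S_i$, which are then trimmed to $S_i'$, then*
$$
\sum_i\frac{|S_i'|}{|S|}\Phi(S_i')\le\Phi(S)-\sum_i\frac{|S_i|}{|S|}\Delta(S_i|S).
$$

*Proof.* Express $X$ in a basis of the lattice $W_S\cap\mathbb Z^{d+1}$. Let $\bar M_S$ be its second-moment matrix in these coordinates, and put
$$
\Phi(S)=\log\det\bar M_S+6\lambda r_S .
$$
The lattice has covolume at least one and $\|X\|^2\le(d+1)4^B$. This gives the upper bound.

Let $Y$ consist of any $k$ of the lattice coordinates. As $S$ is trimmed, $k$ independent copies of $Y$ are linearly independent with probability at least $d^{-3k}$. Their determinant is an integer, so
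$$
\det\mathbb EYY^\top=\frac1{k!}\,\mathbb E\det(Y_1,\dots,Y_k)^2\ge d^{-5k}.\tag{3}
$$
In particular, $\Phi(S)\ge2r_S$.

For $S'\subseteq S$, extend a lattice basis of $W_{S'}$ to one of $W_S$. Let $Y$ be the $r_S-r_{S'}$ added coordinates. By the Schur complement formula, the nonzero eigenvalues of $M_{S'|S}$ have product $\det\bar M_{S'}\cdot\det\mathbb E_SYY^\top/\det\bar M_S$. Apply (3). Then use $\log t\le2(\sqrt t-1)$ for the nonzero eigenvalues and $-\lambda\le-2$ for the zero ones. This gives
$$
\Phi(S')\le\Phi(S)-2r_S+2\operatorname{tr}M_{S'|S}^{1/2}.
$$
Let $p_i,p_i'$ be the proportions of $S_i,S_i'$ in $S$. Since $p_i'^2M_{S_i'|S}\preceq p_i^2M_{S_i|S}$ and $\Phi(S)\ge2r_S$,
$$
\sum_ip_i'\Phi(S_i')\le\Phi(S)-2r_S+2\sum_ip_i\operatorname{tr}M_{S_i|S}^{1/2}.
$$
The right side equals $\Phi(S)-\sum_ip_i\Delta(S_i|S)$, because $\sum_ip_iM_{S_i|S}=I$. ∎

### A.3 Regular distributions

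Let $\mu$ be a distribution on finitely many points $\xi$ of norm at most $d$, in dimension $D\le d$. Put
$$
\Sigma=\mathrm{Cov}(\mu)+d^{-10}I,\qquad\hat\xi=\Sigma^{-1/2}(\xi-\mathbb E_\mu\xi).
$$
Then $\mathbb E\hat\xi\hat\xi^\top\preceq I$ and $\|\hat\xi\|\le d^{O(1)}$. Call $\mu$ *$K'$-regular* if $\mathrm{Var}_\mu(\hat\xi^\top Q\hat\xi)\le K'\|Q\|_F^2$ for all symmetric $Q$.

**Lemma 8.** *For $K'\ge1$, one can partition the support of $\mu$ in polynomial time so that each conditional distribution is $K'$-regular and the partition has entropy $O(D\lambda^3/K')$.*

*Proof.* If $\mu$ is not regular, an eigenvector computation finds $Q$ with $\|Q\|_F=1$ such that $f=\hat\xi^\top Q\hat\xi-\mathbb E\hat\xi^\top Q\hat\xi$ has variance above $K'$. By dyadic decomposition, there are a sign and $t\in[1/2,d^{O(1)}]$ for which $E=\{\pm f\ge t\}$ has mass $p\ge cK'/(\lambda t^2)$. Split along $E$. The entropy of this split is at most $p\log(e/p)=O(p\lambda)$.

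Let $N_E=\mathbb E_E(1,\hat\xi)(1,\hat\xi)^\top+\mathrm{diag}(0,d^{-10}\Sigma^{-1})$, and let $\Sigma_E$ be the matrix $\Sigma$ of the conditional distribution. Then
$$
pN_E+(1-p)N_{E^c}=I,\qquad\det N_E=\det\Sigma_E/\det\Sigma,\qquad\|N_E-I\|_F\ge t .
$$
Each eigenvalue $u$ of $N_E$ is at most $1/p$, so $u-1-\log u\ge(\sqrt u-1)^2\ge p(u-1)^2/4$. The expected value of $\log\det\Sigma$ therefore drops by at least $p^2t^2/4\ge cpK'/\lambda$.

Repeat on both parts. The total expected drop is $O(D\lambda)$, and each unit of it pays for entropy $O(\lambda^2/K')$. ∎

Define $\Theta(v)=\mathbb E_\mu[\langle v,\hat\xi\rangle\hat\xi\hat\xi^\top]$. Let $U(\theta)$ be the span of the eigenvectors of $\Theta(\theta)$ whose eigenvalues exceed $2\lambda\sqrt{K'}$ in absolute value.

**Lemma 9.** *Let $\mu$ be $K'$-regular, let $G$ be standard Gaussian, and let $U=U(\alpha v+G)$ with $\alpha\ge0$. Except with negligible probability, $\dim U\le\alpha^2\|v\|^2/\lambda^2$ and*
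$$
\alpha\,\big|\mathbb E_\mu\langle v,\hat\xi\rangle\langle v-P_Uv,\hat\xi\rangle^2\big|\le3\lambda\sqrt{K'}\,\|v\|^2 .
$$

*Proof.* We have $\langle\Theta(u),Q\rangle=\mathrm{Cov}(\langle u,\hat\xi\rangle,\hat\xi^\top Q\hat\xi)$, so $\|\Theta(u)\|_F^2\le K'\|u\|^2$. By symmetry of the third-moment tensor, $\sum_i\Theta(e_i)^2\preceq K'I$.

For symmetric $D\times D$ matrices $A_i$, the Gaussian series bound (Tropp, 2012) states that
$$
\Pr\Big(\Big\|\sum_iG_iA_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2\|\sum_iA_i^2\|}\Big).
$$
Thus $\|\Theta(G)\|\le\lambda\sqrt{K'}$ except with negligible probability. In that case, by Weyl's inequality, $\alpha\Theta(v)$ has at least $\dim U$ singular values above $\lambda\sqrt{K'}$. This gives the first claim. Its quadratic form on $U^\perp$ is bounded by $3\lambda\sqrt{K'}$, which gives the second. ∎

## Appendix B. Proof of Theorem 1

### B.1 The reweighting process

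The *state* is a distribution $\mu$ as in Section A.3. A marked point $\xi^*$ is drawn once, from the initial state. The whitening $\hat\xi$ always refers to the current state. Let $N=2^J\in[d^4,2d^4)$, $s=1/(KN)$ and $\delta_j=2^j/N$. The process uses three operations.

- To *reveal* a partition is to announce the part containing $\xi^*$ and to condition $\mu$ on it.
- A *Gaussian step* announces $\theta=s\hat\xi^*+\sqrt s\,G$, with $G$ a fresh standard Gaussian. It multiplies $\mu$ by $\exp(\langle\theta,\hat\xi\rangle-s\|\hat\xi\|^2/2)$ and normalizes.
- A *probe at level $K'$* first reveals the partition of Lemma 8. It then announces independent standard Gaussian vectors $\theta,\theta'$ and sets $a=P_{U(\theta)}\theta'$. A *coarse* probe ends by revealing whether $|\langle a,\hat\xi\rangle|\ge\frac32\lambda^3\sqrt{K'}$. A *fine* probe ends by revealing $\lfloor d\langle a,\hat\xi\rangle/\|a\|\rfloor$, or nothing if $a=0$.

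A *sweep* has four phases and takes polynomial time.

1. For $i=1,\dots,N$, make a Gaussian step. Then, for each $j\in\{1,\dots,J\}$ with $2^j\mid i$, make a coarse probe at level $K/\delta_j$. We call it probe $(i,j)$.
2. Make $N$ Gaussian steps.
3. Make $\lceil\Lambda^3\rceil$ fine probes at level $K$.
4. Make $N$ Gaussian steps.

**The guide.** For the analysis, fix an affine function $z$ with linear part $w$, where $\|w\|\le1$ and $|z|\le d$ on the support. In the current state, write $m=\mathbb E_\mu z$ and $\hat w=\Sigma^{1/2}w$. Then
$$
z=m+\langle\hat w,\hat\xi\rangle,\qquad\|\hat w\|^2\le\mathrm{Var}_\mu(z)+d^{-10}.
$$

A *guide* adds multiples of $\hat w$ to the announced Gaussian vectors. It chooses them from past announcements, without seeing $\xi^*$. The *tilt* $b_t$ is the sum of the multiples added in Gaussian steps up to time $t$.

Let $\nu_t$ be the conditional law of $\xi^*$ given the announcements. By Bayes' rule, the state is $\mu_t\propto e^{b_tz}\nu_t$. Consequently, for any nonnegative function $f$ determined by the past announcements,
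$$
\mathbb E\big[e^{b_tz(\xi^*)}\,\mathbb E_{\mu_t}f\big]=\mathbb E\big[e^{b_tz(\xi^*)}f(\xi^*)\big].\tag{4}
$$
We call an expectation with the factor $e^{b_tz(\xi^*)}$ *weighted*. In expectations over the process, $z$ stands for $z(\xi^*)$.

We track two sums of conditional relative entropies, both in the sense of Lemma 6.

- The *advice* compares the guided process with the unguided one. A shift $v$ of a Gaussian of covariance $s'I$ contributes $\|v\|^2/(2s')$.
- The *leakage* compares the guided process with one whose announcements ignore $\xi^*$. In that process the term $s\hat\xi^*$ is omitted, and revealed parts are drawn according to $\mu$. A Gaussian step contributes $s\|\hat\xi^*\|^2/2$, and a revealed part $E$ contributes $\log(1/\mu(E))$.

### B.2 One guided sweep

Cover $[-d,d]$ by $O(\lambda\Lambda^3)$ *bins*: the interval $[-t_0,t_0]$ and the intervals $\pm(t_k,t_{k+1}]$, where $t_k=d^{-3}(1+\Lambda^{-3})^k$. For a distribution $\nu$, define the concave potential
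$$
F(\nu)=\sum_{\text{bins }\mathcal B}\log\big(\nu(z\in\mathcal B)+e^{-10\Lambda}\big).
$$
Its range has length at most $\Lambda^5$. Let $T$ be the least $t_k$ with $\nu(|z|>t_k)\le e^{-\Lambda}$, and let $\sigma^2=\mathbb E_\nu[z^2;|z|\le T]$.

**Lemma 10.** *There is $\gamma_*=\gamma_*(\epsilon)\in(0,1)$ with the following property. Suppose a sweep starts with tilt zero in a state $\nu$ satisfying $\sigma\ge d^{-2}$ and $\nu(|z|\le\gamma_*\sigma)\ge\epsilon/4$. Then it can be guided to end with tilt zero, in a state $\nu'$ with*
$$
\mathbb EF(\nu')\le F(\nu)-\Lambda^{-17}.
$$
*Except with probability $O(\Lambda^{-30})$, its advice is $\tilde O(K\sigma^2/T^2)$ and its leakage is $\tilde O(D/K+1)$.*

*Proof.* **Step 1: a tilt with large skewness.** Write $A_r(b)=\mathbb E_\nu[z^re^{bz};|z|\le T]$. The function $A_2$ is convex, with $A_2(0)=\sigma^2$ and $A_2'=A_3$.

Let $\beta_1$ be the least $|b|$ with $A_2(b)=2\sigma^2$. Since $\nu(|z|>T/2)>e^{-\Lambda}$, we wish to conclude that a tilt of order $\Lambda/T$ doubles $A_2$. For this we need the mass to lie in $(T/2,T]$, so we first adjust the cutoff.

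If $\nu(T/2<|z|\le T)<e^{-\Lambda}/\Lambda$, replace $T$ by the least bin endpoint that is at least $T/2$, and repeat. Every replacement changes $\sigma^2$ negligibly. As $T\ge\sigma$ throughout, there are $O(\lambda)$ replacements. From now on, in the statement of the lemma as well, $T$ and $\sigma$ denote the final values. They satisfy
$$
\nu(|z|>T)\le2e^{-\Lambda},\qquad\nu(T/2<|z|\le T)\ge e^{-\Lambda}/\Lambda,\qquad\sigma\ge d^{-2}/2 .
$$
For one of the two signs, $A_2(\pm3\Lambda/T)\ge T^2e^{\Lambda/2}/(8\Lambda)>2\sigma^2$. Hence $(\log2)/T\le\beta_1\le3\Lambda/T$.

Put $\beta=\min(\beta_1,c_0/\sigma)$, where $c_0<1$ is a small absolute constant, and put $b_i=i\beta/N$. For $|b|\le\beta$,
$$
A_2(b)\le2\sigma^2,\qquad e^{bz}\le e+z^2e^{bz}/\sigma^2 .\tag{5}
$$
We choose a target tilt $b^*$ in one of two ways.

*Case A: $\beta=\beta_1$.* Replacing $z$ by $-z$ if necessary, assume $A_2(\beta)=2\sigma^2$. Set $b^*=\beta$. Convexity gives $A_3(b^*)\ge\sigma^2/\beta$.

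*Case B: $\beta=c_0/\sigma<\beta_1$.* Then $\sigma\ge cT/\Lambda$. Let $\rho_b$ be the law of $z$ under the distribution proportional to $e^{bz}1_{|z|\le T}\,\nu$. We claim that, if $\gamma_*$ is small enough, the third central moment of $\rho_b$ has absolute value at least $c\sigma^3$ for some $b\in[0,\beta/2]$.

If not, take a sequence of counterexamples with $\gamma_*\to0$ and $c\to0$, and consider the truncated laws of $z/\sigma$. By (5), a subsequence converges weakly, and its moment generating functions converge with all their derivatives on $(-c_0,c_0)$. The logarithm of the limiting function has zero third derivative on an interval. The limit is therefore Gaussian or a point mass. But it has an atom at zero and second moment one, a contradiction.

Round this $b$ down to a grid value $b^*\in\{b_0,\dots,b_{N/2}\}$. This changes $e^{bz}$ by a factor $1+O(\Lambda/N)$ on $|z|\le T$. So the third central moment of $\rho_{b^*}$ has absolute value at least $c\sigma^2T/\Lambda$.

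**Step 2: the strategy.** In phase 1, the guide raises the tilt from $b_{i-1}$ to $b_i$ at the $i$th Gaussian step, unless it has *given up*. Let $b_I$ be the largest tilt reached.

Put $T_j=1/(\beta\delta_j)$ and $\tau_j=T_j/\lambda^2$, so that $b_iT_j=i/2^j$. The guide *uses* probe $(i,j)$ if $i\ge2^j\Lambda/4$ and it has not given up. In a used probe it acts as follows.

- After the first partition is revealed, it gives up if $|m|>\tau_j$.
- Otherwise it shifts both Gaussian vectors by $\alpha\hat w$, where $\alpha=3\lambda\sqrt{K/\delta_j}/\tau_j$.
- The final bit then tells whether $|\langle a,\hat\xi^*\rangle|/\alpha\ge T_j/2$. If so, it gives up.

A guide that has not given up lowers the tilt to $b^*$ in phase 2. In each fine probe it uses the shifts $\alpha\hat w$ and $\Lambda^2\alpha\hat w$, where now $\alpha=3\lambda\Lambda^2\sqrt K/T$.

In all cases, the guide lowers the tilt to zero in phase 4. In phases 2 and 4, a move from $b_i$ to $b_{i-1}$ is made at step $N+1-i$. All other shifts are zero.

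**Step 3: the tail stays small.** We prove by induction on $i$ that
$$
\mathbb E[z^2e^{b_iz};\ z>T,\ I\ge i]=O(\sigma^2/\lambda),\qquad\mathbb E[z^2e^{b_iz};\ I\ge i]\le3\sigma^2.\tag{6}
$$
The first bound implies the second, by (5) and because the region $z<-T$ contributes negligibly. By (4) and (5), the second bound gives $\mathbb E[e^{b_iz};I\ge i]\le6$. It also gives, at any fixed time,
$$
\mathbb E\big[e^{b_iz}(m^2+\|\hat w\|^2);\ \text{the tilt equals }b_i\big]\le4\sigma^2 .\tag{7}
$$

Suppose (6) holds at index $i$, and consider a used probe $(i,j)$ with $|m|\le\tau_j$. Put $\zeta=z-m$ and $\zeta'=\langle\hat w-P_U\hat w,\hat\xi\rangle$. Except with negligible probability, Lemma 9 gives $\mathbb E_\mu\zeta\zeta'^2\le\tau_j\|\hat w\|^2$. Hence $\mathbb E_\mu(z+\tau_j)\zeta'^2\le3\tau_j\|\hat w\|^2$. This integrand is nonnegative unless $z<-\tau_j$, so
$$
\mathbb E_\mu[\zeta'^2;z\ge T_j]\le3\|\hat w\|^2/\lambda^2+d^{O(1)}\mu(z<-\tau_j).
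$$
By (4), the weighted expectation of $\mu(z<-\tau_j)$ is at most $e^{-b_i\tau_j}\le e^{-\Lambda/(4\lambda^2)}$, which is negligible.

Let $\zeta''=\langle P_U\hat w-a/\alpha,\hat\xi\rangle$. Its mean square, averaged over the second Gaussian vector, is at most $\dim U/\alpha^2\le\|\hat w\|^2/\lambda^2$. Now
$$
z=m+\langle a,\hat\xi\rangle/\alpha+\zeta'+\zeta''.
$$
If $z\ge T_j$ and the guide does not give up, then $z\le4(|\zeta'|+|\zeta''|)$. By (4) and (7),
$$
\mathbb E[z^2e^{b_iz};\ z\ge T_j,\ \text{the guide continues past probe }(i,j)]=O(\sigma^2/\lambda^2).\tag{8}
$$

We now prove (6) at index $i$, assuming it at smaller indices. The region $T<z<1/\beta$ contributes negligibly. The rest of the tail is covered by the $J=O(\lambda)$ bands $[T_j,2T_j)$.

If $i\le2^j\Lambda/3$, then $e^{b_iz}\le e^{2\Lambda/3}$ on band $j$, so its part above $T$ contributes negligibly. Otherwise let $i'$ be the largest multiple of $2^j$ below $i$. On the event $I\ge i$, the guide used probe $(i',j)$ and continued past it. Also $e^{(b_i-b_{i'})z}\le e^2$ on the band. By (8), the band contributes $O(\sigma^2/\lambda^2)$. Summing over the bands proves (6).

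**Step 4: costs.** We first bound weighted expectations. We have
$$
e^{b_iz}-e^{b_{i-1}z}\le N^{-1}(1+z^2/\sigma^2)e^{b_iz},
$$
so (6) gives $\mathbb Ee^{b_Iz}\le10$. The weight $e^{b_tz}$ therefore has expectation at most $11$ at every time.

By (7), the weighted advice is:

- $O(K\beta^2\sigma^2/N)$ for a Gaussian step;
- $\tilde O(K\beta^2\sigma^2\delta_j)$ for probe $(i,j)$;
- $\tilde O(K\sigma^2/T^2)$ for a fine probe.

There are $1/\delta_j$ probes with second index $j$, and $\beta\le3\Lambda/T$. The total is $\tilde O(K\sigma^2/T^2)$.

By (4), the weighted leakage of a Gaussian step is $O(sD)$. That of a partition is its weighted expected entropy under $\mu$. By Lemma 8, the first partitions of all the probes contribute $\tilde O(D/K)$ in total. The last partition of a fine probe has $d^{O(1)}$ parts and contributes $O(\lambda)$.

For probe $(i,j)$, let $p$ be the $\mu$-probability that the final threshold is reached. Without a shift, $U=\{0\}$ and $p=0$ except with negligible probability. With a shift, Chebyshev's inequality, Lemma 9 and (7) bound the weighted expectation of $p$ by $O(\sigma^2/T_j^2)=O(\delta_j^2)$. The bit has entropy at most $2\sqrt p$, so it contributes $O(\delta_j)$ by Cauchy–Schwarz. The total weighted leakage is $\tilde O(D/K+1)$.

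Similarly, the weighted probability of giving up at probe $(i,j)$ is $O(\lambda^4\delta_j^2)$. Only levels with $\delta_j\le4/\Lambda$ are used, so the total is $O(\lambda^4/\Lambda)$.

To remove the weights, note that (5) at $b=-\beta$ gives $\Pr(e^{\beta z}<1/u)\le5/u+2e^{-\Lambda}$ for $u\ge1$. Outside this event, every weight is at least $1/u$. Taking $u=\Lambda^{30}$ and applying Markov's inequality gives the stated bounds on advice and leakage. Taking $u=\lambda$ shows that the guide gives up with probability $o(1)$.

**Step 5: progress.** The final tilt is zero, so $\nu'$ is the conditional law of $\xi^*$ and $\mathbb E\nu'=\nu$. Call a bin *heavy* if its $\nu$-mass is at least $e^{-10\Lambda}$.

Suppose some heavy bin $\mathcal B$ has $\mathbb E|\nu'(\mathcal B)/\nu(\mathcal B)-1|>\Lambda^{-8}$. The inequality $\log(1+u)\le u-\min(u,0)^2/2$ shows that its term in $F$ drops by at least $\Lambda^{-16}/32$ in expectation. By Jensen's inequality the other terms do not increase, and the lemma follows.

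Assume instead that there is no such bin. We derive a contradiction. Consider a time $t$ in phase 3, just after the first partition of a probe is revealed. Since $\nu_t$ is a martingale, Step 4 and Markov's inequality show that all of the following hold with probability $1-o(1)$:

- the guide has not given up;
- every heavy bin has $\nu_t$-mass within a factor $1\pm\Lambda^{-3}$ of its $\nu$-mass;
- the other bins have total $\nu_t$-mass at most $e^{-9\Lambda}$, and $\nu_t(|z|>T)$ is negligible;
- $\mathbb E_{\nu_t}[z^2e^{b^*z};z>T]$ is at most $\sigma^2$ in Case A and is negligible in Case B.

The last item follows from (6). In Case B we also use $b^*\le\beta/2$, which gives $e^{b^*z}\le e^{\Lambda/2}+e^{-\Lambda/2}e^{\beta z}$.

Condition on such a history. On a noncentral bin within $[-T,T]$, each function $z^re^{b^*z}$ with $0\le r\le3$ varies by a factor $1+O(\Lambda^{-2})$. On the central bin it varies by $O(\sigma^r/d)$. Bins that are not heavy contribute negligibly, since $b^*T\le3\Lambda$. Replacing $\nu$ by $\nu_t$ therefore changes $A_r(b^*)$ by $O(\sigma^r/\Lambda^2)$ for $r\le2$, and by $O(\sigma^2T/\Lambda^2)$ for $r=3$.

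By (5) and Chebyshev's inequality, $Z_t=\mathbb E_{\nu_t}e^{b^*z}$ lies between two positive absolute constants. Moreover $|m|$ and $\|\hat w\|$ are $O(\sigma)$, again with absolute constants. It follows that
$$
\big|\mathbb E_\mu[\zeta^3;|z|\le T]\big|\ge c\sigma^2T/\Lambda .\tag{9}
$$
In Case B this holds by the choice of $b^*$. In Case A, the expectation is at least $(\sigma^2/(2\beta)-O(\sigma^3))/Z_t$. This is positive and gives (9) when $c_0$ is small.

Replacing $\zeta^3$ by $\zeta\zeta'^2$ in (9) changes the expectation by $O(T\sigma\|P_U\hat w\|)$. The region $z<-T$ contributes negligibly to $\mathbb E_\mu\zeta\zeta'^2$, and so does $z>T$ in Case B. In Case A we have $T\ge\sigma(\log2)/c_0>|m|$, so the region $z>T$ contributes a nonnegative amount, which has the same sign as the main term.

On the other hand, Lemma 9 gives $|\mathbb E_\mu\zeta\zeta'^2|=O(\sigma^2T/\Lambda^2)$ except with negligible probability. We conclude that $\|P_U\hat w\|\ge c\sigma/\Lambda$.

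Let $\bar a=a/(\Lambda^2\alpha)$. Averaging over the second Gaussian vector,
$$
\mathbb E\|\hat w-\bar a\|^2=\|\hat w\|^2-\|P_U\hat w\|^2+\frac{\dim U}{\Lambda^4\alpha^2}\le\mathrm{Var}_\mu(z)-c\sigma^2/\Lambda^2 .
$$
The revealed value determines $\langle\bar a,\hat\xi\rangle$ to within $\|\bar a\|/d$. Hence the conditional variance of $z$, averaged over the parts according to $\mu$, drops by at least $c\sigma^2/\Lambda^2$ in expectation.

On the event that the guide has not given up, put
$$
Y_t=\min_y\mathbb E_{\nu_t}[e^{b^*z}(z-y)^2]=Z_t\mathrm{Var}_{\mu_t}(z),
$$
and put $Y_t=0$ otherwise. This quantity is concave in $\nu_t$, so it is a nonnegative supermartingale during phase 3. Its initial expectation is at most $3\sigma^2$, by (6). Yet each of the $\lceil\Lambda^3\rceil$ fine probes lowers its expectation by at least $c\sigma^2/\Lambda^2$. This is the required contradiction. ∎

### B.3 Reducing the dimension

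Let $S$ be a cell, with coordinates $\xi$ as in Section A.2. Call $S$ *bounded* if no set $\{\|\xi\|^2\ge t\}$ with $t\ge d\lambda^3$ is separating. By (2) and $\kappa\le d$, each such set then has mass at most $e^{1-t/(2d)}$. So the complement of
$$
S^\circ=\{\|\xi\|^2<d\lambda^3\}
$$
has negligible mass and negligible second moment.

For a subspace $V$ of dimension $D$, the procedure **Reduce**$(V)$ starts the process from the law of $P_V\xi$ on $S^\circ$. It runs a uniformly random number of unguided sweeps, between $0$ and $\lceil\Lambda^{25}\rceil$. Let $\bar\xi$ be the mean of the final state. Let $V'\subseteq V$ be spanned by the eigenvectors of its covariance with eigenvalue at most $\epsilon/100$. The procedure returns $V'$ and
$$
E=\{\|P_{V'}(\xi-\bar\xi)\|^2\le\tfrac14\dim V'\}\subseteq S .
$$
When $E$ is nonempty, applying (2) to $V'\cap\bar\xi^\perp$ gives
$$
\dim V'\le8+8\Delta(E|S).\tag{10}
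$$

**Lemma 11.** *Let $S$ be bounded, and let $z$ be affine with linear part $w\in V$, where $\|w\|\le1$. Suppose $A\subseteq S$ has mass at least $\max(\epsilon,1-q)$ and $\mathbb E_S[z^2;A]\le\gamma^2$, where $d^{-2}\le\gamma\le1$. With probability at least $\exp(-\tilde O(qK+1))$, the output of Reduce$(V)$ satisfies*
$$
\|w-P_{V'}w\|\le C\gamma,\qquad|E|/|S|\ge\exp(-\tilde O(D/K+1)).
$$

*Proof.* The constant term of $z$ is at most $2/\sqrt\epsilon$ in absolute value, so $|z|\le d$ on $S^\circ$. Guide successive sweeps by Lemma 10. The states $\nu$ between sweeps form a martingale.

Put $C_1=100/\epsilon$ and let $C_2$ be a large constant. Stop with *success* when $\mathbb E_\nu z^2\le C_2\gamma^2$. Otherwise stop with *failure* if
$$
\nu(A)<\epsilon/2,\qquad\nu(A^c)>C_1q,\qquad\text{or}\qquad\mathbb E_\nu[z^2;A]>C_1\gamma^2 .
$$
Initially these three quantities are at least $0.9\epsilon$, at most $2q$ and at most $2\gamma^2$, respectively. By optional stopping, the probability of failure is at most $(1-0.4\epsilon)+0.04\epsilon$.

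Before stopping, $\sigma^2\ge C_2\gamma^2/2$, since $\sigma^2$ differs negligibly from $\mathbb E_\nu z^2$. For large $C_2$, Chebyshev's inequality on $A$ gives the hypothesis of Lemma 10. Also $\sigma^2\le C_1\gamma^2+C_1qT^2$, so $\sigma^2/T^2=O(q)$.

The potential $F$ bounds the expected number of sweeps before stopping by $\Lambda^{22}$. Hence, with probability at least $\epsilon/3$, success occurs within $\Lambda^{25}$ sweeps, with total advice $\tilde O(qK+1)$ and total leakage at most some $k=\tilde O(D/K+1)$.

Define $V'$ and $E$ from the state at the stopping time. On success, $\|w-P_{V'}w\|^2\le100C_2\gamma^2/\epsilon$. By Markov's inequality, $\xi^*\notin E$ with probability at most $0.04\epsilon$.

Consider the event that $\xi^*\in E$ while $E$ has initial mass at most $e^{-\lambda(k+1)}$. If the announcements ignore $\xi^*$, this event has probability at most $e^{-\lambda(k+1)}$. By Lemma 6, applied up to the stopping time, it occurs in the guided process together with leakage at most $k$ with probability at most $1/\lambda$.

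Thus, with guided probability at least $\epsilon/4$, the advice is $\tilde O(qK+1)$ and some state between sweeps satisfies both conclusions. By Lemma 6, the unguided process visits such a state with probability at least $\exp(-\tilde O(qK+1))$. Choosing the right number of sweeps costs a further factor $\tilde O(1)$. ∎

### B.4 Finding a correlated direction

For a bounded cell $S$, the procedure **Search**$(S)$ does the following.

1. Starting from $V_0=\mathbb R^{r_S-1}$, compute $(V_i,E_i)=\mathrm{Reduce}(V_{i-1})$ for $i=1,\dots,\lceil\sqrt\lambda\rceil$. Test whether each $E_i$ is separating. Let $V$ be the last subspace, and stop unless $1\le\dim V\le K$.
2. For every $u$ in a symmetric $d^{-2}$-net of the unit sphere of $V$, test whether any set $\{\langle u,\xi\rangle\ge t\}$ is separating.
3. Choose $k$ uniformly from $\{1,\dots,d^2\}$ and draw $k$ independent points of $S$. Return the unit vector $v$ along the mean of their projections onto $V$, if that mean is nonzero.

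This takes time $\mathrm{poly}(n)e^{O(K\lambda)}$. Call $S$ *settled* if it is bounded and Search finds a separating set with probability at most $e^{-\Gamma}$. Put $\gamma_1=e^{-\lambda^{2/3}}$.

**Lemma 12.** *Let $S$ be settled. Let $z$ be affine with linear part $w$, where $\|w\|=1$ and $\Pr_S(|z|\le\gamma_1)\ge\epsilon$. Put $q=\Pr_S(|z|>d^{-2})$. Then $q\ge1/K$, and with probability at least $\exp(-\tilde O(qK))$, Search returns $v$ with $\langle v,w\rangle^2\ge c/\lambda$.*

*Proof.* Take $\gamma=d^{-2}$ if $q\le1/100$, and $\gamma=\gamma_1$ otherwise. Let $A=\{|z|\le\gamma\}$.

In the $i$th call, apply Lemma 11 to $\mathbb E_Sz+\langle P_{V_{i-1}}w,\xi\rangle$, with $(C+1)^{i-1}\gamma$ in place of $\gamma$. If the earlier calls succeeded, its hypothesis holds by the triangle inequality. All the calls succeed with probability at least $\exp(-\tilde O(qK+1))$, which is much larger than $e^{-\Gamma}$. So, with probability of the same form, they succeed and no tested set is separating. Condition on such an outcome of steps 1 and 2.

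By (10) and the definition of $K$,
$$
\dim V_i\le\kappa\,\tilde O(\dim V_{i-1}/K+1)\le e^{-\sqrt\lambda}\dim V_{i-1}+\tilde O(\kappa).
$$
Hence $\dim V\le K$. Also $\|w-P_Vw\|\le e^{O(\sqrt\lambda)}\gamma$. Some net vector $u$ therefore has $\|u-w\|\le1/\lambda$, and even $\|u-w\|\le1/d$ when $q\le1/100$.

We have $\mathbb E_S\langle u,\xi\rangle^2=1$, with a negligible contribution from outside $S^\circ$. By dyadic decomposition, there are a sign and $t\in[1/2,d]$ such that $E=\{\pm\langle u,\xi\rangle\ge t\}$ has mass $p\ge c/(\lambda t^2)$. This set is not separating, so $\Delta(E|S)=O(\kappa\lambda)$. By (2),
$$
t^2=O(\kappa\lambda),\qquad p\ge\frac c{\kappa\lambda^2},\qquad\mathbb E_E\|P_V\xi\|^2=O(K\lambda).
$$

We claim that $p=O(q)$. This is clear if $q>1/100$. Otherwise, $\langle w,\xi\rangle$ is within $d^{-2}$ of a constant on $A$, and $|\mathbb E_S[\langle w,\xi\rangle;A]|\le\sqrt q$. So $|\langle w,\xi\rangle|\le1/8$ on $A$. Chebyshev's inequality for $\langle u-w,\xi\rangle$ gives $p\le q+8d^{-2}$. The lower bound on $p$ now proves the claim, and it also gives $q\ge1/K$.

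In step 3, with probability at least $d^{-2}p^{\lceil pK\lambda\rceil}\ge\exp(-\tilde O(qK))$, we choose $k=\lceil pK\lambda\rceil$ and all $k$ points lie in $E$. Their projected mean $y$ then has $|\langle u,y\rangle|\ge t$. Isotropy gives $\|\mathbb E_E\xi\|^2\le1/p$, so
$$
\mathbb E\|y\|^2\le1/p+O(K\lambda/k)=O(1/p).
$$
With conditional probability at least $1/2$, we obtain $\langle v,u\rangle^2\ge cpt^2\ge c/\lambda$. Since $\|u-w\|\le1/\lambda$, the same holds for $w$ with a smaller constant. ∎

### B.5 Constructing the features

The procedure **Settle**$(S)$ trims $S$ and tests whether it is bounded. If so, it runs Search $\lceil e^\Gamma\log(nd)\rceil$ times. If any test finds a separating set, it splits the cell along that set and recurses on both parts. Otherwise it returns the cell. A cell that is not settled is returned with probability at most $1/(nd)$.

Define a random forest whose roots are the cells returned by Settle$([n])$. At a node with cell $S$, let $v_1,v_2,\dots$ be the outputs of independent runs of Search. For each $i$ for which $v_i$ exists, partition $S$ by $\lfloor\lambda\langle v_i,\xi\rangle\rfloor$ and apply Settle to every part. The resulting cells are the children with *index* $i$.

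A node with cell $S$, reached through indices $i_1,\dots,i_t$, has weight
$$
\omega=\frac n{|S|}\prod_{j\le t}(i_j+1)^2 .
$$
Children with the same index are disjoint, and $\sum_{i\ge1}(i+1)^{-2}<2/3$. So the sum of $1/\omega$ over the forest is at most $3$, and at most $3e^\Gamma$ nodes have $\omega\le e^\Gamma$. Weights increase along paths, so these nodes can be generated in time $\mathrm{poly}(n)e^{O(\Gamma)}$.

Let $\mathcal F$ be spanned by the vectors $1_{S^\circ}\cdot g$, where $S$ is the cell of such a node and $g$ is a monomial in $x$ of degree at most $\sqrt d\,e^{2\lambda^{2/3}}$. Its dimension is $e^{O(\Gamma)}$.

**The subtree of a halfspace.** Fix a halfspace $\{z\ge0\}$. On a finite set, this form also covers open halfspaces. Let $\sigma_S$ be the standard deviation of $z$ on $S$. Call a settled cell *active* if $\sigma_S>0$ and $\Pr_S(|z|\le\gamma_1\sigma_S)\ge\epsilon$. By Chebyshev's inequality, an active cell has $\mathbb E_Sz^2\le C\sigma_S^2$.

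At an active node, keep only the children with the first index $i$ for which $v_i$ satisfies the conclusion of Lemma 12 for $z/\sigma_S$. Stop at all other nodes.

Put $\rho=|\langle v_i,w\rangle|\ge c/\sqrt\lambda$. The partition by $v_i$ leaves an average conditional variance of at most
$$
\big(\sqrt{1-\rho^2}+\rho/\lambda\big)^2\sigma_S^2\le(1-c/\lambda)\sigma_S^2.\tag{11}
$$
Further splitting and trimming cannot increase the sum of the variances weighted by mass. Every partition in this subtree is proper, so Settle examines at most $2n$ cells in it. With probability $1-O(1/d)$, all its nodes are settled.

**The cost of a path.** Follow a uniformly random point down the subtree, until it reaches a leaf or is discarded. If its cell at depth $t$ is active, let $\sigma_t$ be the standard deviation there and $q_t$ the quantity $q$ of Lemma 12. Otherwise put $q_t=0$.

Let $\tau=\lceil\lambda^3\rceil$. Given an active cell at depth $t$, (11) and Markov's inequality give
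$$
\Pr\big(\text{active at depth }t+\tau,\ |z|>d^{-2}\sigma_t\big)\le Cd^4(1-c/\lambda)^\tau\le\frac1{2K}\le\frac{q_t}2 .
$$
So the point ceases to be active within $\tau$ more levels with conditional probability at least $q_t/2$. Along any path, this happens for at most $\tau$ values of $t$. Therefore
$$
\mathbb E\sum_tq_t\le2\tau .\tag{12}
$$

We now bound the expected value of $\log\omega$ at the end of the path. There are four contributions.

- The chosen index is geometric, so $\mathbb E\log(i+1)=\tilde O(q_tK)$ at an active node. By (12), the indices contribute $\tilde O(K)$.
- Since $q_t\ge1/K$ at active nodes, the expected depth is $\tilde O(K)$. Each partition by $\lfloor\lambda\langle v_i,\xi\rangle\rfloor$ has entropy $O(\log\lambda)$, so these partitions contribute $\tilde O(K)$.
- A split along a separating set $E$ of relative mass $p$ has entropy at most $p\log(e/p)\le p\Delta(E|S)/\kappa$. By Lemma 7, all such splits together contribute $O(dB\lambda/\kappa)=O(\kappa\lambda)$.
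- Trimming contributes $O(1/d)$.

The total is $\tilde O(K)=o(\Gamma)$. By Markov's inequality, with probability $1-o(1)$ the point reaches a settled, inactive leaf of weight at most $e^\Gamma$.

**Approximation at the leaves.** Let $S$ be such a leaf. If $\sigma_S=0$, the halfspace is constant on $S$. Otherwise $|z|/\sigma_S>\gamma_1$ on all but an $\epsilon$ fraction of $S$. On $S^\circ$, the values of $z/\sigma_S$ lie in an interval of length $2\sqrt{d\lambda^3}$.

Jackson's theorem states that a function with Lipschitz constant $a$ on an interval of length $l$ is uniformly within $O(al/k)$ of a polynomial of degree $k$. Apply it to the ramp that rises from $0$ to $1$ on $[-\gamma_1,\gamma_1]$. With the degree chosen above, the error is $o(1)$. An affine rescaling puts the polynomial in $[0,1]$ on the interval, at a further cost of $o(1)$.

Multiply each of these polynomials by $1_{S^\circ}$ and sum over the disjoint leaves. The result lies in $\mathcal F\cap[0,1]^n$ and has expected average error at most $\epsilon+o(1)$. Replacing $\epsilon$ by $\epsilon/2$ proves Theorem 1. ∎

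## Appendix C. Proof of Theorem 2

Assume $\epsilon\le1$. By adjusting $\epsilon$ by a constant factor, we may round the costs to a fixed rational grid.

Take $2m$ independent examples and hide the costs of the last $m$. Randomly permute the examples, apply Theorem 1 to their inputs with accuracy $\epsilon/(8k)$, and form the set $\Pi$ in (1). We have $\dim\mathcal F_k\le(\dim\mathcal F+1)^k\le D_*$, where $D_*=e^{O(\Gamma)}$ does not depend on $m$. Let $\hat\pi\in\Pi$ minimize the average cost on the labeled examples. The spanning vectors have integer entries, so this is a linear program with rational data of size $\mathrm{poly}(m)e^{O(\Gamma)}$.

**Approximation.** Let $a^*=\psi(f_1,\dots,f_k)$ be optimal in $\mathcal C_k$, with risk $\mathrm{OPT}$. Let $g_j\in\mathcal F\cap[0,1]^{2m}$ be a best approximation of $f_j$. Define $\pi^*(i)$ as the law of $\psi$ applied to independent bits with means $g_1(i),\dots,g_k(i)$.

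Then $\pi^*\in\Pi$, and it selects an action other than $a^*(x_i)$ with probability at most $\sum_j|g_j(i)-f_j(x_i)|$. It does not depend on which positions are labeled. Its expected cost on the labeled examples is therefore at most $\mathrm{OPT}+\epsilon/8$.

**Estimation.** Condition on the permuted examples, including the hidden costs, and on $\mathcal F$. The labeled positions form a uniformly random half. Generate this half by pairing the positions at random and flipping a fair coin for each pair.

For an action $a$, let $y_a\in\mathbb R^{2m}$ list its costs, with a minus sign at the labeled positions. Given the pairing, the second-moment matrix of $y_a$ is block diagonal with norm at most $2$. Hence $\mathbb E\|P_{\mathcal F_k}y_a\|^2\le2D_*$. Every $\pi\in\Pi$ has $\|\pi_a\|\le\sqrt{2m}$, so
$$
\mathbb E\sup_{\pi\in\Pi}\frac1m\sum_a\langle\pi_a,y_a\rangle\le2|\mathcal A|\sqrt{D_*/m}.
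$$
Choose $m=e^{O(\Gamma)}$ so that this is at most $\epsilon/8$. The expected average cost of $\hat\pi$ on the unlabeled examples is then at most $\mathrm{OPT}+\epsilon/4$.

**The output.** Store $m$ labeled examples, $m-1$ unlabeled inputs and all the random seeds. Given $x$, add it as the last unlabeled input, compute $\hat\pi$, and use a stored seed to draw an action from $\hat\pi$ at $x$. This defines a deterministic map $\hat a$ that can be evaluated in time $e^{O(\Gamma)}$.

The unlabeled examples are exchangeable, so the expected risk of $\hat a$ is at most $\mathrm{OPT}+\epsilon/4$. By Markov's inequality, its risk is at most $\mathrm{OPT}+\epsilon/2$ with probability at least $\epsilon/6$.

Finally, build $O(\epsilon^{-1}\log(2/\delta))$ independent maps of this kind. Select the best on a fresh sample of size $O(\epsilon^{-2}\log(2/(\epsilon\delta)))$. By Hoeffding's inequality and a union bound, the selected map has risk at most $\mathrm{OPT}+\epsilon$ with probability at least $1-\delta$. ∎
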